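# A Sharp Pinsker Inequality for Conditional Shapley Feature Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Shapley importances are computed with a working model $Q$ for the feature law $P$, and they inherit its error. Gnasso (2026) bounds that error, one feature at a time, by a multiple of $\sqrt{\mathrm{KL}(P\|Q)}$. We determine how far this guarantee can be improved for squared loss and a known prediction function with values in $[0,1]$. The absolute biases of the one-step estimator, summed over all $p$ features, are at most $C_\star\mathrm{KL}(P\|Q)$, where $C_\star\approx2.2467$ is explicit and does not depend on $p$. This constant is optimal among all estimators. With $n$ observations, the minimax total error over Kullback–Leibler balls of radius $\kappa$ is $(C_\star+o(1))\kappa$ as $p\to\infty$, $\kappa\to0$ and $n\kappa^2/p\to\infty$. For all $n\ge1$, $p\ge4$ and $0<\kappa\le1$, it has order $\min\{\sqrt\kappa,\ \kappa+\sqrt{p/n}\}$. Two examples show that the dimension-free bias bound fails if the divergence is replaced by total variation, or the joint model by separately fitted regressions.

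## 1 Introduction

Shapley values give a standard way to divide the variance of a prediction among dependent features. The resulting quantities are called Shapley effects in sensitivity analysis (Owen, 2014; Song et al., 2016) and conditional SAGE values in machine learning (Covert et al., 2020). They involve a conditional mean for every coalition of features. One can fit a regression for each coalition (Williamson and Feng, 2020), or derive all the means from one model of the joint law, such as a copula (Aas et al., 2021).

Gnasso (2026) takes the second route and builds a one-step estimator on a working copula. Theorem 3 of that paper treats misspecification: if the working copula is at Kullback–Leibler (KL) divergence $\kappa$ from the truth, each importance changes by $O(\sqrt\kappa)$. A reported explanation is a whole vector, however, and the resulting bound on its total error is $O(p\sqrt\kappa)$. Since the importances have a bounded sum, this is uninformative once $\kappa$ has order $p^{-2}$. The usual second-order argument for one-step estimators removes the square root but leaves a dependence on $p$ (Section 3.2).

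The closest further work is by Karakulev and Singh (2027). They obtain sharp dimension-free bounds on the total error caused by replacing a binary response with a classifier, and minimax rates when the feature law is known. They also show that, with an unknown feature law, the worst-case error need not vanish. Our argument shares three steps with theirs: writing the error as a difference of monotone games, proving a converse by successive splitting, and passing from a fixed order to Shapley values. In their stability bounds both conditional means are taken under the same law. Here the law itself changes, so the working conditional means do not form a martingale under the law of the data. Their drift has to be controlled by the divergence.

Our minimax formulation is the structure-agnostic one of Balakrishnan et al. (2023), in which only the accuracy of a pilot estimate is assumed. They prove that first-order estimators of several scalar functionals are optimal up to constant factors. Pinsker inequalities that respect a filtration have been studied for a different quantity, adapted total variation (Beiglböck and Zona, 2025).

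The paper makes three contributions, all for squared loss and predictions in $[0,1]$. We bound the total bias of the one-step estimator by $C_\star\kappa$ in every dimension (Theorem 1). We construct copulas showing that no estimator has a smaller dimension-free constant, however many observations it receives (Theorem 2). Finally, we find the order of the minimax risk for all $n$, $p\ge4$ and $\kappa\le1$ (Theorem 3). In particular, the square-root rate is optimal when $n\le p/\kappa$.

Section 2 fixes notation and Section 3 describes the estimator. Section 4 states the theorems and outlines their proofs, which are given in full in the supplementary material. Section 5 contains the examples, and Section 6 discusses limitations.

## 2 Background

### 2.1 Games and the conditional SAGE parameter

A game is a real function $\nu$ on the subsets of $[p]=\{1,\dots,p\}$. Its Shapley vector $\phi(\nu)$ has coordinates
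$$
\phi_j(\nu)=\mathbb E\,[\nu(S_j\cup\{j\})-\nu(S_j)],
$$
where $S_j$ is the set of predecessors of $j$ in a uniformly random order. If $\nu$ is nondecreasing under inclusion, these coordinates are nonnegative, and
$$
\|\phi(\nu)\|_1=\nu([p])-\nu(\emptyset).\tag{1}
$$

Let $X\in\mathbb R^p$ have law $P$, and let $f$ be a prediction function with values in $[0,1]$. Write $v_S^P(x)=\mathbb E_P[f(X)\mid X_S=x_S]$, using versions with values in $[0,1]$. The pointwise and global importance vectors are
$$
\Psi^{\rm loc}(x;P)=-\phi\big(S\mapsto (f(x)-v_S^P(x))^2\big),\qquad 
\Psi(P)=\mathbb E_P\Psi^{\rm loc}(X;P).
$$
Equivalently, $\Psi(P)$ is the Shapley vector of the nondecreasing game $S\mapsto\mathrm{Var}_P(v_S^P)$. Hence $\|\Psi(P)\|_1=\mathrm{Var}_P(f)\le1/4$.

### 2.2 Copulas and the minimax risk

We identify a copula with a law on $[0,1]^p$ that has uniform marginals, and write $\Pi$ for the independence copula. Define
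$$
\mathcal R(n,p,\kappa)=\sup_{f,Q}\ \inf_{\hat\theta}\ \sup_{P:\ \mathrm{KL}(P\|Q)\le\kappa}\mathbb E_P\|\hat\theta-\Psi(P)\|_1 .
$$
Here $P$ and $Q$ are copulas with densities, and $f$ is a measurable function with values in $[0,1]$. The estimator $\hat\theta$ sees $n$ independent observations from $P$. It may be randomized, and it knows $f$, $Q$ and $\kappa$. Logarithms are natural.

## 3 Methods

### 3.1 The one-step estimator

We use the estimator of Gnasso (2026) with a given working law $Q$. For each observation $X_i$, draw $M$ random orders. Along each order, estimate the loss $(f(X_i)-v_S^Q(X_i))^2$ by
$$
(f(X_i)-\bar f')(f(X_i)-\bar f''),
$$
where $\bar f'$ and $\bar f''$ average $f$ over two independent batches from $Q(\cdot\mid X_S=X_{i,S})$. The estimator $\hat\Psi_j$ averages, over observations and orders, the decrease in estimated loss when $j$ arrives. We require fresh orders for each observation and fresh batches for each order. Then
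$$
\mathbb E_P\hat\Psi=\tilde\Psi(P,Q):=\mathbb E_P\Psi^{\rm loc}(X;Q).
$$
This mean generally differs from the pseudo-true parameter $\Psi(Q)$, because the outer expectation is taken under $P$. We bound the errors of both.

### 3.2 The bias as a Shapley vector

The residual $f-v_S^P$ is orthogonal under $P$ to functions of $X_S$. Therefore
$$
\Psi(P)-\tilde\Psi(P,Q)=\phi(e),\qquad e(S):=\mathbb E_P\,(v_S^P-v_S^Q)^2.\tag{2}
$$
Pinsker's inequality and the chain rule give $0\le e(S)\le\mathrm{KL}(P\|Q)/2$. Moreover, Karakulev and Singh (2027, Eq. (13)) show that
$$
\|\phi(\nu)\|_2\le\pi/2\qquad\text{whenever }0\le\nu\le1.\tag{3}
$$
Together these facts give $\|\phi(e)\|_1\le\frac\pi4\sqrt p\,\mathrm{KL}(P\|Q)$. No argument based only on the size of $e$ can remove the factor $\sqrt p$ (Example B). We must instead control how much $e$ rises and falls as features are revealed.

## 4 Theory

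We work under two conditions.

**Assumption 1 (Bounded $f$).** The function $f$ is known and takes values in $[0,1]$.

**Assumption 2 (Working law).** The law $Q$ does not depend on the $n$ observations, and $\mathrm{KL}(P\|Q)<\infty$.

The constant in our results is defined by
$$
\ell(t)=\frac{\sqrt{1+3t^2-4t^3}-(1-t^2)^{3/2}}{t^{3/2}},\qquad 
\Lambda=\max_{0<t<1}\ell(t),\qquad C_\star=\frac4{\Lambda^2}.
$$
The maximum exists because $\ell$ tends to zero at both endpoints. Since $\ell(0.44)=1.3343\ldots>4/3$, we have $C_\star<9/4$. Numerically, $C_\star\approx2.2467$.

### 4.1 A dimension-free misspecification bound

**Theorem 1 (Total bias).** *Under Assumptions 1 and 2, for all $p,n,M\ge1$ and any batch size,*
$$
\begin{aligned}
\text{(a)}\quad&\|\tilde\Psi(P,Q)-\Psi(P)\|_1\le C_\star\,\mathrm{KL}(P\|Q),\\
\text{(b)}\quad&\|\Psi(Q)-\Psi(P)\|_1\le3\sqrt{\mathrm{KL}(P\|Q)},\\
\text{(c)}\quad&\mathbb E_P\|\hat\Psi-\Psi(P)\|_1\le C_\star\,\mathrm{KL}(P\|Q)+\sqrt{\frac pn\Big(\frac{\pi^2}4+\frac{2p}M\Big)}.
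\end{aligned}
$$

*Sketch.* Add a Bregman divergence between $v_S^P$ and $v_S^Q$ to the KL divergence between the laws of $X_S$. For a class of Bregman divergences, the sum is nondecreasing in $S$. Two members of this class differ by $\Lambda^2/2$ times the squared distance. Thus $e$ is a difference of nondecreasing games, and (1) gives (a). Applying (a) to exponential tilts of $Q$ leads to (b), and a variance calculation gives (c). See Section S1.

*Remark 1 (Comparison).* The theorem requires neither Lebesgue densities nor common marginals. If $\|f\|_\infty\le M_f$, rescaling multiplies each bound by $4M_f^2$. In the notation of Gnasso (2026), the sum of all absolute biases at the working copula $C^\dagger$ is therefore at most $9M_f^2\,\mathrm{KL}(C^\star\|C^\dagger)$.

*Remark 2 (Cross-fitting).* If $Q$ is fitted on other folds, the theorem applies to each evaluation fold conditionally on its training data, provided the fitted law has finite divergence.

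### 4.2 Optimality among all estimators

**Theorem 2 (Exact minimax constant).** *Let $0<c<C_\star$. There are $p_0$ and $\kappa_0>0$ such that, for each $p\ge p_0$, some trigonometric polynomial $f:[0,1]^p\to[0,1]$ has the following property. For every $n\ge1$, every $0<\kappa\le\kappa_0$ and every estimator $\hat\theta$, there is a copula $P$ with*
$$
\mathrm{KL}(P\|\Pi)\le\kappa,\qquad \mathbb E_P\|\hat\theta-\Psi(P)\|_1\ge c\,\kappa .
$$
*It can be chosen with a continuous density in $[1/2,3/2]$, and with $\Pi$ as its KL projection onto the Gaussian copulas.*

*Consequently the constant in Theorem 1(a) is the best possible, and*
$$
\mathcal R(n,p,\kappa)/\kappa\to C_\star\qquad\text{as }p\to\infty,\quad\kappa\to0,\quad n\kappa^2/p\to\infty .
$$

*Sketch.* Burkholder's method produces a small perturbation of $\Pi$ whose error oscillates almost maximally along one order. Encoding the variables as sums over blocks of increasing size makes that order typical. Two such perturbations move the importance vector in almost disjoint sets of coordinates. Multiplying them by rapidly varying random signs preserves these movements and hides them from the sample. See Section S2.

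Thus the one-step estimator with $M\ge p$ is asymptotically minimax in this regime, including the constant. The next result covers all sample sizes.

**Theorem 3 (Minimax rate).** *For $n\ge1$, $p\ge4$ and $0<\kappa\le1$,*
$$
\frac1{200}\ \le\ \frac{\mathcal R(n,p,\kappa)}{\min\{\sqrt\kappa,\ \kappa+\sqrt{p/n}\}}\ \le\ 3 .
$$

*Sketch.* The upper bound is attained by $\Psi(Q)$ or by $\hat\Psi$. The lower bound combines a hidden dependence between two features with an embedded multinomial problem. See Section S3.

*Remark 3 (Three regimes).* For $n\le p/\kappa$ the risk has order $\sqrt\kappa$, and reporting $\Psi(Q)$ is rate-optimal. For $p/\kappa\le n\le p/\kappa^2$ it has order $\sqrt{p/n}$. Beyond that it has order $\kappa$.

## 5 Examples

We test two natural relaxations of Theorem 1(a).

*Example A: other distances.* Take $K$ even, and use the blocks and block sums $z_1,\dots,z_K$ defined in Step 2 of Section S2. Under $\Pi$, the bits $\mathbf 1\{z_k>1/2\}$ are independent and fair. Set $f=3/4$ if the first nonzero bit has odd index, $f=0$ if it has even index, and $f=1/2$ if all bits vanish. By backward induction, the mean of $f$ given that the first $k$ bits vanish is $1/2$ for even $k$ and $1/4$ for odd $k$.

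Let $P_1$ be $\Pi$ conditioned on all bits vanishing. It is a copula, because each single coordinate is independent of the bits. The loss $\mathbb E_{P_1}(f-v_S^\Pi)^2$ depends only on the blocks contained in $S$. It alternates between $0$ and $1/16$ as the blocks are completed in order. By Lemma S4, $\|\tilde\Psi(P_1,\Pi)\|_1\ge K/17$ when the block sizes grow fast enough.

For $0<\tau<1$, put $P_\tau=(1-\tau)\Pi+\tau P_1$. Since $\tilde\Psi$ is linear in its first argument and $\|\Psi\|_1\le1/4$,
$$
\|\tilde\Psi(P_\tau,\Pi)-\Psi(P_\tau)\|_1\ge\tau K/17-1/2 .
$$
This is unbounded in $K$, although $d_{\rm TV}(P_\tau,\Pi)\le\tau$ and $\mathrm{KL}(\Pi\|P_\tau)\le-\log(1-\tau)$. Hence Theorem 1(a) has no dimension-free analogue for total variation, Hellinger distance or the reversed divergence. Also $\mathrm{KL}(P_\tau\|\Pi)\le\tau K\log2$ by convexity, so linear growth is necessary for large divergences as well.

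*Example B: separate regressions.* Let $p$ be even. Replace $v_S^Q$ by $v_S^P+\sqrt\delta$ when $S$ contains more features from the first half than from the second, and by $v_S^P$ otherwise. Every regression has mean squared error at most $\delta$, and (2) still holds.

Along a random order, the difference between the two counts is a simple random walk bridge. Each positive excursion contributes $\delta$ to a feature in the first half and $-\delta$ to one in the second. The expected number of excursions is
$$
\binom p{p/2}^{-1}\sum_{k=0}^{p/2-1}\binom{2k}k\binom{p-2k}{p/2-k}=2^p\binom p{p/2}^{-1}-1,
$$
and on average half are positive. The total bias is $\delta$ times this number, which is asymptotic to $\delta\sqrt{\pi p/2}$. Uniform accuracy of the regressions therefore does not give a dimension-free bias bound.

## 6 Discussion and Limitations

*Scope.* The results concern squared loss, a bounded known predictor and exact conditional sampling from $Q$. The divergence may itself grow with $p$. It is infinite if $P$ is continuous and $Q$ has unsmoothed empirical marginals.

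*Dimension.* The constant $C_\star$ is approached as $p$ grows. The proof gives no explicit $p_0$, and we do not determine the best constant for a fixed $p$.

*Additional structure.* The lower bounds allow rapidly oscillating densities, so quantitative smoothness assumptions may permit smaller errors. Minimaxity also does not exclude improvements at particular laws; see Liu et al. (2026) for this phenomenon in other structure-agnostic problems.

## References

Aas, K., Jullum, M. and Løland, A. (2021). Explaining individual predictions when features are dependent: more accurate approximations to Shapley values. *Artificial Intelligence* 298, 103502.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bauschke, H. and Borwein, J. (2001). Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 23–36. Elsevier.

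Beiglböck, M. and Zona, M. (2025). Pinsker's inequality for adapted total variation. arXiv:2506.22106.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

Burkholder, D. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 647–702.

Covert, I., Lundberg, S. and Lee, S.-I. (2020). Understanding global feature contributions with additive importance measures. *NeurIPS* 33.

Gnasso, A. (2026). Semiparametric inference for conditional Shapley feature importance. arXiv:2609.10313.

Karakulev, A. and Singh, P. (2027). When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029.

Liu, L., Mukherjee, R. and Robins, J. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

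Owen, A. (2014). Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2, 245–251.

Song, E., Nelson, B. and Staum, J. (2016). Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA Journal on Uncertainty Quantification* 4, 1060–1083.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Williamson, B. and Feng, J. (2020). Efficient nonparametric statistical inference on population feature importance using Shapley values. *ICML* 37.

# Supplementary Materials

## S1 Proof of Theorem 1

*Step 1: an extremal problem.* Let $I$ be a bounded open interval. Call $r:I\to(0,1)$ *admissible* if $r(s)-s^2$ is convex and $1/r(s)+s^2$ is concave. Translations and reflections of $I$ preserve admissibility.

**Lemma S1.** *If $I$ carries an admissible function, then $|I|\le\Lambda$. There is a continuously differentiable admissible function on $(0,\Lambda)$.*

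*Proof.* For $0<t<1$, put $\rho=(t^3+3t)/4<t$ and $\alpha=t^{-3}+3/t$. Define
$$
h_t(y)=\begin{cases}2\sqrt{y-\rho},&\rho\le y\le t,\\ y^2\sqrt{\alpha-4/y},&t\le y\le1.\end{cases}
$$
Both expressions equal $\sqrt{t-t^3}$ at $y=t$, and
$$
\int_\rho^1\frac{dy}{h_t(y)}=\sqrt{t-\rho}+\tfrac12\Big(\sqrt{\alpha-4}-\sqrt{\alpha-4/t}\Big)=\frac{\ell(t)}2.\tag{S1}
$$
Throughout the proof, $R=1/r$.

For existence, define $r$ on $|s|<\ell(t)/2$ by $\int_\rho^{r(s)}dy/h_t(y)=|s|$. It is continuously differentiable and piecewise smooth.

- Where $r<t$, we have $r=\rho+s^2$. Hence $r''=2$, and $R''=(6r-8\rho)/r^3\le-2$ because $r^3+3r\le4\rho$.
- Where $r>t$, we have $(R')^2=\alpha-4R$. Hence $R''=-2$, and $r''=(2\alpha-6R)/R^3\ge2$ because $R^3+3R\le\alpha$.

So $r$ is admissible. Choose $t$ to maximize $\ell$, and translate.

Now let $r$ be any admissible function. It is strictly convex, so after deleting at most one point, $I$ consists of at most two open intervals on which $r$ is strictly monotone. By reflection, it suffices to show that an interval $I'$ of increase has length at most $\Lambda/2$.

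The concave function $R$ is bounded above on $I'$, so $\rho:=\inf_{I'}r>0$. Choose $t\in(0,1)$ with $t^3+3t=4\rho$. On $I'$, the right derivatives $r'$ and $-R'$ are nonnegative and nondecreasing, and their derivatives are at least $2$ almost everywhere. An increment of a nondecreasing function is at least the integral of its derivative. Applying this to $(r')^2$ and $(R')^2$ shows that
$$
(r')^2-4r\quad\text{and}\quad(R')^2+4R\quad\text{are nondecreasing.}
$$
The first statement gives $(r')^2\ge4(r-\rho)$. If $r$ reaches $t$, then at that point
$$
(R')^2+4R\ge4(t-\rho)/t^4+4/t=\alpha,
$$
and the lower bound $\alpha$ persists afterwards. Thus $r'\ge h_t(r)$ throughout $I'$. By (S1), $|I'|\le\ell(t)/2\le\Lambda/2$. ∎

*Step 2: a family of nondecreasing games.* For a positive, continuously differentiable function $g$ on $(0,1)$, define the Bregman divergence
$$
D_g(m,q)=\int_q^m\frac{m-z}{g(z)}\,dz .
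$$
Concavity of $g$ is the classical criterion for joint convexity of $D_g$ (Bauschke and Borwein, 2001). The next lemma shows that strong concavity also accommodates a change of measure. Write $P_S,Q_S$ for the laws of $X_S$.

**Lemma S2.** *Suppose that $g(z)+z^2$ is concave, that $\eta\le f\le1-\eta$ for some $\eta>0$, and that $\mathrm{KL}(P\|Q)<\infty$. Then the game*
$$
\nu_g(S)=\mathrm{KL}(P_S\|Q_S)+\mathbb E_PD_g(v_S^P,v_S^Q)
$$
*is nonnegative and nondecreasing, and $\nu_g([p])=\mathrm{KL}(P\|Q)$.*

*Proof.* Only monotonicity needs an argument. We first show that
$$
G(a,u,q)=a\log a+aD_g(u/a,q)
$$
is convex on the set where $a>0$ and $u/a,\,q\in[\eta,1-\eta]$. Put $m=u/a$ and $\delta=m-q$. The partial derivatives of $D=D_g$ include
$$
D_q=-\frac{\delta}{g(q)},\quad D_{mm}=\frac1{g(m)},\quad D_{mq}=-\frac1{g(q)},\quad D_{qq}=\frac{g(q)+\delta g'(q)}{g(q)^2}.
$$
Along a straight line in $(a,u,q)$, write $w=\dot a/a$, $x=\dot m$ and $y=\dot q$. Then $\ddot m=-2wx$, so the terms containing $D_m$ cancel, and
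$$
\begin{aligned}
\ddot G/a&=w^2+2wyD_q+D_{mm}x^2+2D_{mq}xy+D_{qq}y^2\\
&=\Big(w-\frac{\delta y}{g(q)}\Big)^2+g(m)\Big(\frac x{g(m)}-\frac y{g(q)}\Big)^2
+\frac{y^2}{g(q)^2}\big[g(q)+\delta g'(q)-\delta^2-g(m)\big].
\end{aligned}
$$
The bracket is nonnegative by the tangent inequality for the concave function $g(z)+z^2$. Thus $G$ is convex. It extends continuously, by zero, to $a=u=0$.

Let $L=dP/dQ$ and $L_S=\mathbb E_Q[L\mid X_S]$. Bayes' formula gives
$$
W_S:=\mathbb E_Q[(L,Lf,f)\mid X_S]=(L_S,\ L_Sv_S^P,\ v_S^Q).
$$
Hence $\nu_g(S)=\mathbb E_QG(W_S)$. For $S\subseteq S'$ we have $W_S=\mathbb E_Q[W_{S'}\mid X_S]$, and Jensen's inequality gives $\nu_g(S)\le\nu_g(S')$. ∎

*Step 3: part (a).* Take $r$ on $(0,\Lambda)$ from Lemma S1, and set
$$
g_1(z)=\frac{1-r(\Lambda z)}{\Lambda^2},\qquad g_2(z)=\frac{1/r(\Lambda z)-1}{\Lambda^2}.
$$
Both are positive, and admissibility says that $g_i(z)+z^2$ is concave for $i=1,2$. Also $1/g_1-1/g_2=\Lambda^2$, so $D_{g_1}(m,q)-D_{g_2}(m,q)=\Lambda^2(m-q)^2/2$.

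If $\eta\le f\le1-\eta$, it follows that $e=2\Lambda^{-2}(\nu_{g_1}-\nu_{g_2})$. By (1) and Lemma S2,
$$
\|\phi(e)\|_1\le\frac2{\Lambda^2}\big(\|\phi(\nu_{g_1})\|_1+\|\phi(\nu_{g_2})\|_1\big)\le\frac4{\Lambda^2}\mathrm{KL}(P\|Q).
$$
For general $f$, apply this to $\eta+(1-2\eta)f$, which multiplies $e$ by $(1-2\eta)^2$, and let $\eta\to0$. With (2), this proves (a).

*Step 4: part (b).* Write $\kappa=\mathrm{KL}(P\|Q)$. The left side of (b) is at most $1/2$, so we may assume $0<\kappa\le1/9$.

Fix $s\in\{-1,1\}^p$, and let $W=\frac49\,s^\top\Psi^{\rm loc}(X;Q)$, a bounded variable. Part (a) and $C_\star<9/4$ give
$$
|\mathbb E_{P'}W|\le\tfrac19+\mathrm{KL}(P'\|Q)
$$
for every law $P'$ with finite divergence. Taking $dP'\propto e^{\pm W}dQ$ yields $\log\mathbb E_Qe^{\pm W}\le1/9$.

For $0\le t\le1$, comparison of power series gives $e^{tw}\le1+tw+2t^2(\cosh w-1)$. Since $2(e^{1/9}-1)<1/4$, the variational inequality for relative entropy implies
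$$
t\,\mathbb E_PW\le\kappa+\log\mathbb E_Qe^{tW}\le\kappa+t\,\mathbb E_QW+t^2/4 .
$$
With $t=2\sqrt\kappa$ we get $\mathbb E_PW-\mathbb E_QW\le\sqrt\kappa$. Maximizing over $s$ gives $\|\tilde\Psi(P,Q)-\Psi(Q)\|_1\le\frac94\sqrt\kappa$. Adding (a) bounds the left side of (b) by $\frac94(\sqrt\kappa+\kappa)\le3\sqrt\kappa$.

*Step 5: part (c).* For completeness we recall Karakulev and Singh's proof of (3). Let $S(t)$ contain each feature independently with probability $t$. Generating the random order from uniform arrival times gives
$$
\phi_j(\nu)=\int_0^1\frac{\mathbb E\big[(\nu(S(t))-\frac12)(\mathbf 1\{j\in S(t)\}-t)\big]}{t(1-t)}\,dt .
$$
By Bessel's inequality, the vector of integrands has norm at most $\frac12\{t(1-t)\}^{-1/2}$. This integrates to $\pi/2$.

In particular, $\|\Psi^{\rm loc}(x;Q)\|_2\le\pi/2$. Each estimated loss lies in $[-1/4,1]$. Given $X_i$, the $M$ estimated decreases for feature $j$ are therefore independent, with mean $\Psi_j^{\rm loc}(X_i;Q)$ and variance at most $25/16<2$. Hence
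$$
\mathbb E\|\hat\Psi-\tilde\Psi(P,Q)\|_2^2\le\frac1n\Big(\frac{\pi^2}4+\frac{2p}M\Big).
$$
The Cauchy–Schwarz inequality and (a) give (c). ∎

## S2 Proof of Theorem 2

*Step 1: a nearly extremal perturbation.* Let $Z_1,Z_2,\dots$ be independent uniform variables on $[0,1]$. A *design* is a pair $(F,H)$ of measurable functions of $Z_1,\dots,Z_T$, for some finite $T$, such that $0\le F\le1$, $H$ is bounded and $\mathbb EH=0$. Put
$$
\gamma_k=\mathbb E\big[\mathrm{Cov}(F,H\mid Z_1,\dots,Z_k)^2\big]\quad(0\le k\le T),\qquad N=\sum_{k=1}^T(\gamma_{k-1}-\gamma_k)_+ .
$$
Note that $\gamma_T=0$. The next proof follows the method of Burkholder (1984): a valid inequality forces a special function to exist.

**Lemma S3.** *For every $\lambda>\Lambda^2$, some design satisfies $\lambda N>\mathbb EH^2$.*

*Proof.* Suppose that $\lambda>0$ and that $\lambda N\le\mathbb EH^2$ for all designs. We show that $\lambda\le\Lambda^2$. For $0<q<1$, define
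$$
u(q)=\inf\{\mathbb EH^2-\lambda N:\ \mathbb EF=q,\ \mathrm{Cov}(F,H)=1\}\ge0 .
$$
It is finite, as shown by $F=\mathbf 1\{Z_1\le q\}$ and $H=(F-q)/\{q(1-q)\}$.

Let $q=\mu_1q_1+\mu_2q_2$ be a convex combination with positive weights and $q_i\in(0,1)$. Put $\sigma^2=\sum_i\mu_i(q_i-q)^2$. Take designs $(F_i,H_i)$ that are feasible for $u(q_i)$, with values $N_i$, and real numbers $\tau,d_1,d_2$ such that
$$
\tau\sigma^2+\sum_i\mu_id_i=1.\tag{S2}
$$
Form a new design as follows. Its first variable selects $I=i$ with probability $\mu_i$. The variables of design 1 come next, followed by an independent set for design 2. Set
$$
F=F_I,\qquad H=\tau(q_I-q)+d_IH_I .
$$
This design is feasible for $u(q)$ by (S2), and $\mathbb EH^2=\tau^2\sigma^2+\sum_i\mu_id_i^2\,\mathbb EH_i^2$.

We have $\gamma_0=1$ and $\gamma_1=\sum_i\mu_id_i^2$. While the variables of design $i$ are revealed, the increments of $\gamma$ are $\mu_id_i^2$ times those of design $i$. Thus $N=(1-\gamma_1)_++\sum_i\mu_id_i^2N_i$. Taking infima over the two designs gives
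$$
u(q)\le\tau^2\sigma^2+\sum_i\mu_id_i^2u(q_i)-\lambda\Big(1-\sum_i\mu_id_i^2\Big)_+ .
$$
Since $x_+\ge0$ and $x_+\ge x$, both $U=u$ and $U=u+\lambda$ satisfy
$$
U(q)\le\tau^2\sigma^2+\sum_i\mu_id_i^2U(q_i)\qquad\text{whenever (S2) holds.}\tag{S3}
$$

If $U$ is everywhere positive, choose $\tau^{-1}=\sigma^2+\sum_i\mu_i/U(q_i)$ and $d_i=\tau/U(q_i)$. Then (S3) reads $U(q)\le\tau$, that is,
$$
\frac1{U(q)}+q^2\ge\sum_i\mu_i\Big(\frac1{U(q_i)}+q_i^2\Big).
$$
Hence $1/(u(q)+\lambda)+q^2$ is concave.

Suppose that $u(q_1)=0$ for some $q_1$. Then (S3) with $\tau=d_2=0$ and $d_1=1/\mu_1$ gives $u\equiv0$. This would make $1/\lambda+q^2$ concave, which is false. So $u$ is positive, and $1/u(q)+q^2$ is concave too.

Finally, define $r(\sqrt\lambda\,q)=u(q)/(u(q)+\lambda)$. With $s=\sqrt\lambda\,q$,
$$
r(s)-s^2=1-\lambda\Big(\frac1{u(q)+\lambda}+q^2\Big),\qquad \frac1{r(s)}+s^2=1+\lambda\Big(\frac1{u(q)}+q^2\Big).
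$$
Thus $r$ is admissible on $(0,\sqrt\lambda)$, and Lemma S1 gives $\sqrt\lambda\le\Lambda$. ∎

*Step 2: from a fixed order to random orders.* Let $b\ge2$ be an integer. Take disjoint blocks $A_0=\{1\},A_1,\dots,A_K\subseteq[p]$ with $|A_k|=b^k$, and define
$$
z_k(x)=\sum_{j\in A_k}x_j\bmod1,\qquad 1\le k\le K .
$$
Under $\Pi$ these are independent and uniform. Given $X_S$, the sums of blocks contained in $S$ are known, while the others remain independent and uniform.

**Lemma S4.** *Let $\Gamma$ be a function on the subsets of $\{0,\dots,K\}$ with $|\Gamma|\le1$. Put $\Delta_k=\Gamma(\{0,\dots,k\})-\Gamma(\{0,\dots,k-1\})$. The game $\nu(S)=\Gamma(\{k:A_k\subseteq S\})$ satisfies*
$$
\|\phi(\nu)\|_1\ge\sum_{k=1}^K|\Delta_k|-4K^2/b .
$$

*Proof.* In a random order, $A_{k-1}$ is completed after $A_k$ with probability $1/(b+1)$. So all blocks are completed in their listed order with probability at least $1-K/b$.

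Only the last member of a block can change $\nu$. The total contribution of $A_k$ is therefore at most $2$ in absolute value, and it equals $\Delta_k$ on the preceding event. Hence $|\sum_{j\in A_k}\phi_j(\nu)-\Delta_k|\le4K/b$. Sum over $k$. ∎

*Step 3: two perturbations for one predictor.* Choose $\lambda$ with $\Lambda^2<\lambda<4/c$. By Lemma S3 and scaling, there is a design with $\mathbb EH^2=1$ and $N>1/\lambda$.

Insert a new first variable that generates a fair sign, and multiply $H$ by that sign. This places a zero in front of the sequence $(\gamma_k)$. After relabeling, we have a design on $T$ variables with
$$
\gamma_0=\gamma_T=0,\qquad \sum_{k=1}^T|\gamma_k-\gamma_{k-1}|>2/\lambda .
$$

Now use $K=2T+1$ variables. The first selects a fair $I\in\{1,2\}$, and the rest form two consecutive groups $Z^{(1)},Z^{(2)}$ of length $T$. Define
$$
F^*=F(Z^{(I)}),\qquad H_a=\sqrt2\,\mathbf 1\{I=a\}\,H(Z^{(a)}),\quad a=1,2 .
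$$
Then $\mathbb EH_a=0$ and $\mathbb EH_a^2=1$. The sequence of the design $(F^*,H_a)$ runs through $\gamma_1,\dots,\gamma_T$ while group $a$ is revealed, and is zero at all other times. The difference of the two sequences therefore has total variation greater than $4/\lambda$.

Replace $F^*,H_1,H_2$ by Fejér means of high order. Fejér means preserve means and pointwise bounds, do not increase $L^2$ norms, and converge in $L^2$. The sequences are continuous under bounded $L^2$ convergence. We may thus assume that all three functions are trigonometric polynomials, that $\mathbb EH_a^2\le1$, and that the strict inequality still holds.

Set $f(x)=F^*(z(x))$, and regard $H_a$ as a function of $x$ in the same way. None of these functions depends on $x_1$. The games
$$
\nu_a(S)=\mathbf 1\{1\in S\}\,\mathbb E_\Pi\big[\mathrm{Cov}_\Pi(f,H_a\mid X_S)^2\big]
$$
take values in $[0,1/4]$. They depend only on which blocks lie in $S$, through functions that do not involve $b$. By Lemma S4, we can fix $b$ so that
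$$
\|\phi(\nu_1-\nu_2)\|_1>4/\lambda.\tag{S4}
$$
Let $p_0=\sum_{k=0}^Kb^k$. Any further features will be independent and unused, so they have zero importance and affect no constant below.

*Step 4: the copulas.* We hide the perturbations with random signs, as in classical lower bounds for integral functionals (Birgé and Massart, 1995). Split $[0,1]$ into $J$ equal intervals. For $\xi\in\{-1,1\}^J$, let $\omega_\xi(x_1)=\sqrt2\,\xi_i\sin(2\pi Jx_1)$ on the $i$th interval. This function is continuous. Under $\Pi$ it has mean zero and variance one, and its law does not depend on $(J,\xi)$.

Let $P_{a,\xi}$ have density
$$
L(x)=1+\varepsilon\,\omega_\xi(x_1)H_a(x).
$$
For small $\varepsilon$ this lies in $[1/2,3/2]$. Integrating out $x_1$ shows that $X_2,\dots,X_p$ are independent and uniform. Under $\Pi$, the vector $z(X)$ is independent of each pair $(X_1,X_j)$, because $b\ge2$. As $\mathbb EH_a=0$, these pairs are also uniform under $P_{a,\xi}$. Thus $P_{a,\xi}$ is a copula with pairwise independent coordinates.

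The log-density of a nonsingular Gaussian copula $C$ is a sum of functions of at most two coordinates. It therefore has the same mean under $P_{a,\xi}$ and $\Pi$, and
$$
\mathrm{KL}(P_{a,\xi}\|C)=\mathrm{KL}(P_{a,\xi}\|\Pi)+\mathrm{KL}(\Pi\|C).
$$
Singular Gaussian copulas have infinite divergence, so $\Pi$ is the KL projection. Taylor's formula gives
$$
\mathrm{KL}(P_{a,\xi}\|\Pi)\le\varepsilon^2/2+O(\varepsilon^3).\tag{S5}
$$
Here and below, the implied constants do not depend on $J$, $\xi$ or $n$.

We next compute the target at $P=P_{a,\xi}$. The function $\Psi^{\rm loc}(x;\Pi)$ does not involve $x_1$, so $\tilde\Psi(P,\Pi)=\Psi(\Pi)$. With $L_S=\mathbb E_\Pi[L\mid X_S]=1+O(\varepsilon)$, Bayes' formula gives
$$
v_S^P-v_S^\Pi=\frac{\mathrm{Cov}_\Pi(f,L\mid X_S)}{L_S}
=\mathbf 1\{1\in S\}\,\frac{\varepsilon\,\omega_\xi(X_1)\,\mathrm{Cov}_\Pi(f,H_a\mid X_S)}{L_S}.
$$
Hence $e(S)=\mathbb E_\Pi[L_S(v_S^P-v_S^\Pi)^2]=\varepsilon^2\nu_a(S)+O(\varepsilon^3)$. This expectation involves $X_1$ only through $\omega_\xi(X_1)$, so its exact value does not depend on $(J,\xi)$. By (2),
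$$
\Psi(P_{a,\xi})=\Psi(\Pi)+\varepsilon^2\phi(\nu_a)+O(\varepsilon^3)=:\theta_a ,
$$
where $\theta_a$ does not depend on $(J,\xi)$.

Choose $\beta\in(c\lambda/4,1)$ and put $\varepsilon^2=2\beta\kappa$. By (S4) and (S5), there is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$,
$$
\mathrm{KL}(P_{a,\xi}\|\Pi)\le\kappa,\qquad\|\theta_1-\theta_2\|_1\ge4\varepsilon^2/\lambda>2c\kappa.\tag{S6}
$$

*Step 5: indistinguishability.* Let $E$ be the event that the first coordinates of the $n$ observations fall in distinct intervals. Then $\Pi^{\otimes n}(E)\ge1-n^2/J$. On $E$ each observation involves a different sign, so the sample density averaged over uniform $\xi$ equals $1$ for either value of $a$.

The risk of any estimator, averaged over $a$ and $\xi$, is consequently at least
$$
\tfrac12\,\mathbb E_\Pi\big[\mathbf 1_E\,(\|\hat\theta-\theta_1\|_1+\|\hat\theta-\theta_2\|_1)\big]\ge\tfrac12(1-n^2/J)\,\|\theta_1-\theta_2\|_1 .
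$$
By (S6), this exceeds $c\kappa$ for large $J$. Some $P_{a,\xi}$ therefore has risk at least $c\kappa$.

By (S6), one of $\theta_1,\theta_2$ is also farther than $c\kappa$ from the common value $\tilde\Psi(P_{a,\xi},\Pi)=\Psi(\Pi)$. So $c$ cannot replace $C_\star$ in Theorem 1(a).

Finally, Theorem 1(c) with $M=p$ gives
$$
\mathcal R(n,p,\kappa)\le C_\star\kappa+\tfrac94\sqrt{p/n}.\tag{S7}
$$
Since $c<C_\star$ was arbitrary, the stated limit follows. ∎

## S3 Proof of Theorem 3

*Step 1: upper bound.* The estimator $\Psi(Q)$ has error at most $3\sqrt\kappa$ by Theorem 1(b). Combine this with (S7). In the remaining steps, $Q=\Pi$.

*Step 2: the misspecification term.* Let $f=\mathbf 1\{x_2\le1/2\}$ and $\varepsilon^2=\kappa/2$. With $\omega_\xi$ as in Section S2, the function $1+\varepsilon\omega_\xi(x_1)(2f(x)-1)$ is a copula density. Its KL divergence from $\Pi$ is at most its chi-square divergence, which is $\varepsilon^2$.

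If feature 1 precedes feature 2, it changes the conditional mean from $1/2$ to $(1+\varepsilon\omega_\xi)/2$. Otherwise it changes nothing. Thus $\Psi_1=\varepsilon^2/8=\kappa/16$, whereas $\Psi_1(\Pi)=0$. Apply Step 5 of Section S2 to this mixture and $\Pi$, and let $J\to\infty$. This gives
$$
\mathcal R(n,p,\kappa)\ge\kappa/32.\tag{S8}
$$

*Step 3: the sampling term.* Let $d$ be the largest even integer not exceeding $p-2$, so that $d\ge p/3$. Split $[0,1)$ into $d$ equal intervals, and let $I(x)$ index the one containing $x_1+x_2\bmod1$. Set $f(x)=\mathbf 1\{x_{2+I(x)}\le1/2\}$.

For a probability vector $\mu$ on $[d]$, let $P_\mu$ have density $d\,\mu_{I(x)}$. This is a copula, and under it $I$ has law $\mu$. If $S$ omits feature 1 or feature 2, then $I$ is independent of $X_S$. It follows that feature $2+i$ adds $\mu_i/4$ to $\mathrm{Var}(v_S)$ when both features 1 and 2 precede it, and $\mu_i^2/4$ otherwise. The first event has probability $1/3$, so
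$$
\Psi_{2+i}(P_\mu)=(\mu_i+2\mu_i^2)/12 .
$$

We now use Assouad's argument (Tsybakov, 2009, Chapter 2). Put $\eta=\frac14\min\{\sqrt\kappa,\sqrt{d/n}\}$. For $\xi\in\{-1,1\}^{d/2}$, let
$$
\mu_{2k-1}=(1+\eta\xi_k)/d,\qquad\mu_{2k}=(1-\eta\xi_k)/d .
$$
Then $\mathrm{KL}(P_\mu\|\Pi)\le\eta^2\le\kappa$. Two laws that differ in one sign have divergence
$$
\frac{2\eta}d\log\frac{1+\eta}{1-\eta}\le\frac{8\eta^2}d\le\frac1{2n}.
$$
By Pinsker's inequality, their $n$-fold products are within total variation $1/2$.

Each coordinate $\Psi_{2+i}$ depends on only one sign, and it moves by at least $\eta/(6d)$ when that sign changes. The triangle inequality bounds its estimation error, averaged over $\xi$, from below by
$$
\frac12\cdot\frac{\eta}{6d}\cdot\Big(1-\frac12\Big)=\frac\eta{24d}.
$$
Summing over the $d$ coordinates gives
$$
\mathcal R(n,p,\kappa)\ge\frac\eta{24}\ge\frac1{168}\min\{\sqrt\kappa,\sqrt{p/n}\}.\tag{S9}
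$$

*Step 4: combination.* By (S8) and (S9),
$$
200\,\mathcal R(n,p,\kappa)\ge\kappa+\min\{\sqrt\kappa,\sqrt{p/n}\}\ge\min\{\sqrt\kappa,\ \kappa+\sqrt{p/n}\}.\qquad∎
$$
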